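\documentclass[10pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\setlist{itemsep=1pt,topsep=2pt}

\newcommand{\Sig}{\Sigma}
\newcommand{\Del}{\Delta}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\range}{range}

\title{\textbf{Interference and Retention by Completing the Square}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The central result of St\"ork's \emph{Interference and Retention in Continual Learning}
says that, on frozen features, forgetting is a quadratic interference energy, that it can
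be avoided on disjoint task supports, and that conflict on a shared direction forces a
distortion floor. We give a short, self-contained proof. One observation does the work:
translating the task losses by balanced shifts changes their sum by a constant. One choice
of shifts yields the optimal merge. A second yields the floor, with the constant improved
from $1/4$ to the optimal $1/2$, and replaces an invalid step in the original argument.
The one-dimensional case yields the information--estimation identity.

The energy identity itself is a substitution into a definition, and we do not shorten its
proof. Our simplification concerns the rest of the result and uses an elementary form of
classical quadratic duality. Several accompanying clauses are false as originally worded.
For these we give counterexamples and prove corrected statements.
\end{abstract}

\section{Introduction}
\label{sec:intro}

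Fitting a new task $B$ can undo what a model has learned about an earlier task $A$. For a
linear head on fixed features, St\"ork \cite{stork2026} describes this loss through the
feature second moments $\Sig_A$ and $\Sig_B$. An update $\Del$ costs the old task
$\tfrac12\Del^\top\Sig_A\Del$, updates in $\ker\Sig_A$ cost nothing, and tasks that disagree
on a commonly used direction leave a positive total loss for every shared head. This result
is spread over Theorem~1, Corollary~1 and Theorems~4--5 of \cite{stork2026}. Theorem~6
there relates it to inferring the task from the input.

The difficulty lies in the floor, because it is a lower bound over all heads. The argument
in \cite{stork2026} restricts the losses to one shared direction, solves a scalar problem,
and sums over directions. The directions are coupled, however, and motion off a line can
cancel almost all of the loss measured on it. We avoid the decomposition into directions
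altogether.

This note has three parts.
\begin{enumerate}[leftmargin=1.6em,itemsep=3pt]
\item \textbf{Removability without dynamics.} Taking one orthogonal complement gives a
necessary and sufficient condition for learning $B$ at no cost to $A$. No convergence
argument for projected gradient descent is needed (Sec.~\ref{sec:functional}).

\item \textbf{Merging and the floor from one identity.} The optimal merge and the sharp
floor are two substitutions into Lemma~\ref{lem:shift}, which is proved by expanding a
square. Singular and non-commuting second moments need no separate treatment
(Sec.~\ref{sec:merge}).

\item \textbf{Task inference as the scalar case.} Applied at each feature value, the same
identity gives the excess Bayes risk and its exact relation to the merge residual
(Sec.~\ref{sec:inference}).
\end{enumerate}
Section~\ref{sec:discussion} compares our statements with the original ones. The
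Supporting Information contains an elementary entropy estimate and the counterexamples.

\section{Related work}
\label{sec:related}

\paragraph{Forgetting in linear models.} Exact expressions for forgetting in linear and
linearized models appear in \cite{doan2021,evron2022,hidekel2026}. Protecting an old task by
updating orthogonally to its features is the principle of Orthogonal Gradient Descent
\cite{farajtabar2020}. We take our setting and target statements from \cite{stork2026}, but
use none of its results in the proofs.

\paragraph{Model merging.} The merge weighted by second moments is the least-squares
solution used by RegMean \cite{jin2023}. Hameed et al.\ \cite{hameed2026} treat singular
moments, and Lu et al.\ \cite{lu2026} interpret the residual as a Fr\'echet variance. Pola
and Balasubramanian \cite{pola2026} compute the residual direction by direction under the
assumption of a common eigenbasis, which we do not make.

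\paragraph{Parallel sums and duality.} The closest mathematics is much older. The two-task
floor is half the quadratic form of the parallel sum $\Sig_A(\Sig_A+\Sig_B)^+\Sig_B$ of
Anderson and Duffin \cite{anderson1969}, evaluated at the gap between the optima. Mazure
\cite{mazure1986} studies parallel addition as infimal convolution. In that language, our
Eq.~\eqref{eq:dual} expresses the rule that convex conjugation turns infimal convolution
into addition. Bounding an energy from below by forces in equilibrium is the
complementary-energy principle of mechanics, as in Prager and Synge \cite{prager1947}.
Lemma~\ref{lem:shift} is a finite-dimensional form of that idea. We claim neither the idea
nor the duality formula as new. Our contribution is their use to shorten, repair and
sharpen the arguments of \cite{stork2026}.

\section{The interference functional and its floor}
\label{sec:theory}
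We fix notation (Sec.~\ref{sec:setup}), treat lossless updates
(Sec.~\ref{sec:functional}), prove the merge and floor theorems (Sec.~\ref{sec:merge}), and
apply them to task inference (Sec.~\ref{sec:inference}).

\subsection{Setting and assumptions}
\label{sec:setup}
A head $w\in\R^d$ predicts $w^\top\phi$ from a feature vector $\phi$. Task $t$ has a finite
second moment $\Sig_t=\E_t[\phi\phi^\top]$ and labels $y=\phi^\top w_t^\ast+\varepsilon$,
where the noise has mean zero and finite variance and is independent of $\phi$. The excess
squared loss is therefore
\begin{equation}
L_t(w)=\tfrac12\E_t\big[(\phi^\top(w-w_t^\ast))^2\big]
=\tfrac12(w-w_t^\ast)^\top\Sig_t(w-w_t^\ast)\ge0.
\label{eq:loss}
\end{equation}
These are assumptions A1 (frozen features) and A2 (realizability) of \cite{stork2026}.
Its assumption A3, training by gradient descent, is not needed. For two tasks, write
\[
g=w_B^\ast-w_A^\ast,\qquad S=\range\Sig_A\cap\range\Sig_B
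\]
for the target gap and the shared subspace.

We use three standard facts about a symmetric positive semidefinite matrix $\Sig$, each
immediate after diagonalizing it. First, $v^\top\Sig v=0$ if and only if $\Sig v=0$. Second,
$\range\Sig=(\ker\Sig)^\perp$. Third, the Moore--Penrose inverse satisfies
$\Sig\Sig^+u=u$ for $u\in\range\Sig$. In particular,
\begin{equation}
u=\Sig a\quad\Longrightarrow\quad u^\top\Sig^+u=a^\top u=a^\top\Sig a.
\label{eq:pinv}
\end{equation}

\subsection{The functional and removability}
\label{sec:functional}

\begin{theorem}[Energy identity]
\label{thm:functional}
If $w_A$ minimizes $L_A$, then every update $\Del$ satisfies
\[
L_A(w_A+\Del)-L_A(w_A)=\tfrac12\Del^\top\Sig_A\Del.
\]
\end{theorem}
\begin{proof}
We have $L_A(w_A)=0$, so $\Sig_A(w_A-w_A^\ast)=0$. Now substitute into
Eq.~\eqref{eq:loss}.
\end{proof}

\noindent This is the proof in \cite{stork2026}. Replacing $w_A^\ast$ by $w_A$ leaves $L_A$
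unchanged, so from now on updates start at $w_A^\ast$. An update is \emph{lossless} if it
keeps $L_A$ at zero.

\begin{corollary}[Exact removability]
\label{cor:remove}
The lossless updates are the elements of $\ker\Sig_A$. Moreover:
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item some lossless update achieves $L_B=0$ if and only if $g\perp S$;
\item some lossless update strictly lowers $L_B$ if and only if
$\Sig_Bg\notin\range\Sig_A$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first claim follows from Theorem~\ref{thm:functional}. In (a) we need
$\Del\in\ker\Sig_A$ with $g-\Del\in\ker\Sig_B$, which exists exactly when
$g\in\ker\Sig_A+\ker\Sig_B=S^\perp$. In (b), the update $s\Del$ changes $L_B$ by
$-s\,\Del^\top\Sig_Bg+\tfrac12s^2\Del^\top\Sig_B\Del$. This is negative for some $s\in\R$
and $\Del\in\ker\Sig_A$ exactly when $\Sig_Bg$ is not orthogonal to $\ker\Sig_A$.
\end{proof}

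\noindent In particular, $B$ can be learned losslessly if $g\in\ker\Sig_A$, and cannot be
if $u^\top g\ne0$ for some $u\in S$. It can be learned losslessly for \emph{all} targets
exactly when $S=\{0\}$. If the two supports are orthogonal, every gradient step on $L_B$ is
already lossless, since it lies in $\range\Sig_B\subseteq\ker\Sig_A$.

\subsection{Optimal merging and the distortion floor}
\label{sec:merge}
Consider $K\ge2$ tasks. Call shifts $a_1,\dots,a_K\in\R^d$ \emph{balanced} if the vectors
$u_t=\Sig_ta_t$ sum to zero.

\begin{lemma}[Balanced shifts]
\label{lem:shift}
For balanced shifts and every $w\in\R^d$,
\begin{equation}
\sum_tL_t(w)=c+\sum_tL_t(w-a_t),\qquad
c=-\sum_tu_t^\top\big(w_t^\ast+\tfrac12a_t\big).
\label{eq:shift}
\end{equation}
\end{lemma}
\begin{proof}
Expanding the square gives
$L_t(w-a_t)=L_t(w)-u_t^\top w+u_t^\top(w_t^\ast+\tfrac12a_t)$. On summing over $t$, the
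terms $u_t^\top w$ cancel.
\end{proof}

\noindent The shifted losses are non-negative, so each balanced family gives a lower bound
$c$ on the total loss. The bound is attained when the shifts move all the optima to one
point. That point is the optimal merge.

\begin{theorem}[Optimal merge]
\label{thm:merge}
Let $M=\sum_t\Sig_t$ and $\theta_J=M^+\sum_t\Sig_tw_t^\ast$, and define the
\emph{distortion floor} $\D=\sum_tL_t(\theta_J)$. For every $w$,
\begin{equation}
\sum_tL_t(w)=\D+\tfrac12(w-\theta_J)^\top M(w-\theta_J).
\label{eq:merge}
\end{equation}
Hence $\theta_J$ minimizes the total loss.
\end{theorem}
\begin{proof}
If $Mv=0$, the non-negative numbers $v^\top\Sig_tv$ sum to zero, so each $\Sig_tv=0$.
Taking orthogonal complements gives $\range\Sig_t\subseteq\range M$, and hence
$M\theta_J=\sum_t\Sig_tw_t^\ast$. This says that the shifts $a_t=\theta_J-w_t^\ast$ are
balanced. For them, the last sum in Eq.~\eqref{eq:shift} involving $w$ is
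$\sum_tL_t(w-a_t)=\tfrac12(w-\theta_J)^\top M(w-\theta_J)$. Setting $w=\theta_J$ shows that
$c=\D$.
\end{proof}

\begin{theorem}[Sharp distortion floor]
\label{thm:floor}
For two tasks, put $Q=\Sig_A^++\Sig_B^+$. Then
\begin{equation}
\D=\max_{u\in S}\big(u^\top g-\tfrac12u^\top Qu\big).
\label{eq:dual}
\end{equation}
Consequently, every unit vector $u\in S$ satisfies
\begin{equation}
\D\ge\tfrac12\,\sigma_u\,\delta^2,\qquad
\delta=u^\top g,\qquad \sigma_u=(u^\top Qu)^{-1}>0.
\label{eq:floor}
\end{equation}
If $S\neq\{0\}$, equality holds for at least one such $u$.
\end{theorem}
\begin{proof}
A pair of shifts is balanced when $\Sig_Aa_A=u=-\Sig_Ba_B$, and the vectors $u$ that occur
are exactly those of $S$. By Eq.~\eqref{eq:pinv}, the constant of such a pair is
$c=u^\top g-\tfrac12u^\top Qu$. Lemma~\ref{lem:shift} gives $c\le\D$ for every balanced
pair, and the pair in the preceding proof has $c=\D$. This proves Eq.~\eqref{eq:dual}.

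For a unit vector $u\in S$, Eq.~\eqref{eq:pinv} gives $u^\top Qu>0$. At the point $su$, the
expression in Eq.~\eqref{eq:dual} equals $s\delta-s^2/(2\sigma_u)$. Its largest value is
$\tfrac12\sigma_u\delta^2$, at $s=\sigma_u\delta$. This gives Eq.~\eqref{eq:floor}, with
equality when the line $\R u$ contains a maximizer.
\end{proof}

\paragraph{Adding task vectors.} Given a base point $w_0$, let $\Del_t=w_t^\ast-w_0$ and
$\theta^\ast=w_0+\sum_t\Del_t$. By Theorem~\ref{thm:functional}, $\theta^\ast$ has zero total
loss if and only if
\begin{equation}
\sum_{t'\ne t}\Del_{t'}\in\ker\Sig_t\qquad\text{for every }t.
\label{eq:arith}
\end{equation}
Pairwise $\Sig$-orthogonality, meaning $\Del_{t'}\in\ker\Sig_t$ for $t'\ne t$, is thus
sufficient, and for $K=2$ it is necessary. In \cite{stork2026} it is called generically
necessary, without a definition of that term. Read as necessity outside a Lebesgue-null set
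of task vectors, this holds for a trivial reason: unless all $\Sig_t$ vanish,
Eq.~\eqref{eq:arith} defines a proper linear subspace.

\subsection{The floor and task inference}
\label{sec:inference}
Draw a hidden task $T$ uniformly from $\{A,B\}$, draw $\phi$ from that task, and let
$y=\phi^\top w_T^\ast+\varepsilon$ with $\varepsilon$ independent of $(T,\phi)$. Put
$\eta=\Pr(T=A\mid\phi)$ and $m_t=\phi^\top w_t^\ast$. For a square-integrable predictor
$f=f(\phi)$, not necessarily linear, the excess risk over an oracle that knows $T$ is
\[
R(f)=\tfrac12\E[(f-y)^2]-\tfrac12\E[\varepsilon^2]=\tfrac12\E[(f-m_T)^2].
\]
Let $h_b$ denote binary entropy in nats.

\begin{theorem}[Excess Bayes risk]
\label{thm:mi}
The predictor $f^\star=\eta m_A+(1-\eta)m_B$ minimizes $R$, with value
\begin{equation}
\D^\star=\tfrac12\E\big[\eta(1-\eta)(\phi^\top g)^2\big].
\label{eq:bayes}
\end{equation}
This value satisfies
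\begin{equation}
\tfrac18\E\big[(\phi^\top g)^2h_b(\eta)^2\big]\le\D^\star\le
\tfrac14\E\big[(\phi^\top g)^2h_b(\eta)\big],
\label{eq:sandwich}
\end{equation}
and it is related to the merge residual by
\begin{equation}
\D=2\D^\star+\E\big[(\phi^\top\theta_J-f^\star)^2\big].
\label{eq:gap}
\end{equation}
\end{theorem}
\begin{proof}
Conditional on $\phi$, the excess risk is
$\tfrac12\eta(f-m_A)^2+\tfrac12(1-\eta)(f-m_B)^2$. This is a total loss in dimension one,
with $M=1$ and optimal merge $f^\star$. Since $f^\star-m_A=(1-\eta)\phi^\top g$ and
$f^\star-m_B=-\eta\,\phi^\top g$, its residual is $\tfrac12\eta(1-\eta)(\phi^\top g)^2$.
Averaging Eq.~\eqref{eq:merge} over $\phi$ gives
\[
R(f)=\D^\star+\tfrac12\E[(f-f^\star)^2],
\]
which proves the first claim. For $f=\phi^\top\theta_J$, conditioning on $T$ instead gives
$R(f)=\tfrac12(L_A(\theta_J)+L_B(\theta_J))=\D/2$, and Eq.~\eqref{eq:gap} follows. Finally,
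Eq.~\eqref{eq:sandwich} follows from Eq.~\eqref{eq:bayes} and the inequalities
$2p(1-p)\le h_b(p)\le2\sqrt{p(1-p)}$, proved in Sec.~\ref{si:proofs}.
\end{proof}

\noindent The factor $2$ appears because $\D$ sums over the tasks while $\D^\star$ averages
over them. Thus $\D^\star\le\D/2$, with equality exactly when $f^\star$ agrees almost surely
with a linear head. Equality holds if the tasks have the same feature distribution, since
then $\eta=\tfrac12$. It also holds if $S=\{0\}$, since then both sides vanish.

If the features identify the task, then $\eta\in\{0,1\}$ and $\D^\star=0$. More generally,
both $\eta(1-\eta)$ and $h_b(\eta)$ increase strictly with $\min(\eta,1-\eta)$. For fixed
$g$ and a fixed distribution of $\phi$, raising $h_b(\eta)$ at every point therefore cannot
lower $\D^\star$.

\section{Discussion}
\label{sec:discussion}

\paragraph{What is simpler.} Compared with \cite{stork2026}, the proof drops the
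convergence of projected gradient descent, the stationarity calculation for the merge, the
reduction of the losses to a line, and the sum over shared directions. One orthogonal
complement and one expanded square replace them.

One could also obtain Eq.~\eqref{eq:floor} from the theory of parallel sums. That route
proves the variational formula for the parallel sum, identifies its range and its
pseudo-inverse, and then applies Cauchy--Schwarz. Lemma~\ref{lem:shift} needs none of these
steps. Nor does it need a duality theorem, because the merge itself supplies the shifts at
which the bound is attained.

\paragraph{What is not simpler.} If the main theorem of \cite{stork2026} is taken to be its
Theorem~1 alone, we match the existing one-line proof and do not improve on it. We do not
treat that paper's extensions to drifting features, its algorithm, or its experiments.

\paragraph{Comparison of the statements.} Theorems~\ref{thm:functional}
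and~\ref{thm:merge}, with Eq.~\eqref{eq:arith}, cover Theorems~1 and~4 of
\cite{stork2026}. Equation~\eqref{eq:floor} is the bound of its Theorem~5 with twice the
constant. Equations~\eqref{eq:bayes} and~\eqref{eq:sandwich} are the displayed claims of its
Theorem~6, and $\D^\star\le\D/2$ strengthens the comparison made there.
Corollary~\ref{cor:remove} and Theorem~\ref{thm:floor} cover its Corollary~1, apart from
item~2 below. One definition must be disambiguated, and three claims must be corrected.
\begin{enumerate}[leftmargin=1.6em,itemsep=3pt]
\item Theorem~5 of \cite{stork2026} defines $\sigma_u$ through inverses restricted to $S$.
We invert first and then restrict, which gives $u^\top\Sig_t^+u$. Compressing $\Sig_t$ to
$S$ before inverting gives the same value when $S$ is invariant under both matrices, for
instance when they commute or have equal ranges. In general, that second reading makes the
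bound false with every positive constant (Example~\ref{ex:coupled}).

\item A non-zero component of $g$ in $\ker\Sig_A\cap\range\Sig_B$ does not guarantee
lossless progress on $B$ (Example~\ref{ex:coupled}). The correct condition is
Corollary~\ref{cor:remove}(b). Its sufficiency appears in the original proof, though not in
the original statement.

\item The excess Bayes risk need not equal the merge residual on a shared support, nor when
the task is identifiable, even after allowing for the factor $2$
(Example~\ref{ex:bayes}). Equation~\eqref{eq:gap} gives the exact difference.

\item The excess Bayes risk is monotone in the pointwise entropy $h_b(\eta)$, but not in
its average $H(T\mid\phi)$ (Example~\ref{ex:entropy}).
\end{enumerate}

\section{Conclusion}
\label{sec:conclusion}
Every balanced translation of the task losses certifies a lower bound on their sum, and the
translation that aligns their optima certifies the minimum. For two tasks, these
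certificates are indexed by the shared subspace $S$. The floor therefore depends only on
the targets' disagreement within $S$, and it vanishes exactly when they agree there.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\setcounter{section}{0}

\section*{\centering Supporting Information}

\section{Deferred proof}
\label{si:proofs}
The entropy inequalities used in Theorem~\ref{thm:mi} are standard; see \cite{topsoe2001}
for sharper ones. They are stated without proof in \cite{stork2026}.

\begin{proof}[Proof that $2p(1-p)\le h_b(p)\le2\sqrt{p(1-p)}$]
The endpoints are trivial, so let $0<p<1$ and $q=1-p$. From $-\ln x\ge1-x$ we get
$h_b(p)\ge2pq$. For the upper bound, use concavity of the logarithm, as in the usual
comparison with R\'enyi entropy of order $\tfrac12$:
\[
h_b(p)=2\big(p\ln p^{-1/2}+q\ln q^{-1/2}\big)\le2\ln(\sqrt p+\sqrt q)
=\ln(1+2\sqrt{pq})\le2\sqrt{pq}.\qedhere
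\]
\end{proof}

\section{Counterexamples}
\label{si:examples}

\begin{example}[Coupled directions]
\label{ex:coupled}
For $\kappa>0$, take centered Gaussian features with
\[
\Sig_A=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad
\Sig_B=\begin{pmatrix}1+\kappa&1\\1&1\end{pmatrix},\qquad
w_A^\ast=\begin{pmatrix}0\\0\end{pmatrix},\qquad
w_B^\ast=\begin{pmatrix}1\\-1\end{pmatrix}.
\]
Then $L_A(w)=\tfrac12w_1^2$ and $L_B(w)=\tfrac12(w_1+w_2)^2+\tfrac12\kappa(w_1-1)^2$. Their
sum is least at $w_1=-w_2=\kappa/(1+\kappa)$, so $\D=\kappa/(2+2\kappa)$. Here $S=\R e_1$.
For $u=e_1$ we have $\delta=1$ and $u^\top Qu=1+1/\kappa$, so Eq.~\eqref{eq:floor} is an
equality.

Compressing to $S$ first gives the curvatures $u^\top\Sig_Au=1$ and
$u^\top\Sig_Bu=1+\kappa$, which are the ones used in the scalar reduction of
\cite{stork2026}. They would give $\sigma_u=(1+\kappa)/(2+\kappa)>\tfrac12$, although
$\D\to0$ as $\kappa\to0$. Already at $\kappa=\tfrac14$, the bound with constant $\tfrac14$
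would read $\tfrac1{10}\ge\tfrac5{36}$, which is false.

In the same example, $g$ has the non-zero component $-e_2$ in
$\ker\Sig_A\cap\range\Sig_B=\R e_2$. Yet a lossless update $se_2$ gives
$L_B=\tfrac12(s^2+\kappa)\ge L_B(w_A^\ast)$, so no lossless update improves $B$.
\end{example}

\begin{example}[Bayes risk versus merge residual]
\label{ex:bayes}
Let $d=1$, $w_A^\ast=0$, $w_B^\ast=1$ and $\phi\in\{-1,1\}$, with
$\Pr(\phi=1\mid A)=p$ and $\Pr(\phi=1\mid B)=1-p$. Then $\Sig_A=\Sig_B=1$, so $\D=\tfrac14$
for every $p$. Since $\eta\in\{p,1-p\}$, we have $2\D^\star=p(1-p)$, which is less than $\D$
unless $p=\tfrac12$. At $p=\tfrac14$ the two feature distributions have the same support. At
$p=1$ the task is identifiable. Equality fails in both cases.
\end{example}

\begin{example}[Average entropy does not order the risk]
\label{ex:entropy}
Let $\phi$ be uniform on the four points $(1,j)$, $j=1,\dots,4$, and let $g=e_1$, so that
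$\phi^\top g=1$. Both posteriors below have mean $\tfrac12$, so $T$ is uniform in each case.
If $\eta$ takes the values $(0,\tfrac12,\tfrac12,1)$, then
$H(T\mid\phi)=\tfrac12\ln2<0.35$ and $\D^\star=\tfrac8{128}$. If it takes the values
$(\tfrac18,\tfrac18,\tfrac78,\tfrac78)$, then $H(T\mid\phi)=h_b(\tfrac18)>0.37$ and
$\D^\star=\tfrac7{128}$. The conditional entropy rises while the excess risk falls.
\end{example}

\end{document}
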